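# Recovering from Selection Bias by Counting Pairs of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a sample is selected on a discrete variable $W$, it reveals $p(x \mid w)$ but not $p(x,w)$. Evans and Didelez showed that if $W$ has $d_w$ levels, $p(x)$ satisfies $l$ independent constraints and $p(w \mid x)$ is unrestricted, then the joint distributions compatible with $p(x \mid w)$ generically form a set of dimension $\max(0, d_w-1-l)$. We give a short proof of this theorem, by counting pairs of distributions that share a conditional. It needs no tangent spaces, transversality or generic rank calculation: its only linear algebra is that two distinct probability vectors are linearly independent. The same count shows that recovery is generically unique when $d_w \le l$.

## 1 Introduction

A study that recruits participants according to the value of a variable $W$ distorts the distribution of $W$, and with it the distribution of any associated variable $X$. If $p(x)$ is known to have some structure in the population, we can try to undo the distortion by reweighting the levels of $W$ until that structure reappears.

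The main theorem of Evans and Didelez [9, Theorem 3.2] says how much ambiguity this procedure leaves. In this paper we prove it, in full generality, by a direct count of parameters.

**Example 1.1.** In a case-control study, let $W$ be disease status and let $X \in \{0,1,2\}$ be a genotype in Hardy–Weinberg equilibrium. The population distribution $u$ of $X$ then lies on the curve $u_1^2 = 4u_0u_2$. Suppose that we observe

$$p(x \mid w=0) = \tfrac{1}{18}(9,8,1), \qquad p(x \mid w=1) = \tfrac{1}{18}(1,8,9).$$

Writing $a = p(w=0)$, we have $u = \frac{1}{18}(1+8a,\ 8,\ 9-8a)$, and the constraint becomes

$$(1+8a)(9-8a) = 16.$$

So $a = \frac18$ or $a = \frac78$, and two joint distributions fit the observations.

The ambiguity in this example arises because two different mixtures of the same conditionals both lie in the marginal model. Our proof rests on the observation that two different mixtures can be varied independently of each other. If it costs $l$ parameters to put one of them in the model, it costs $2l$ to put both there.

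### 1.1 Previous Work and Set-Up

The effect of selection on associations was described by Berkson [5]. Graphical conditions for recovering odds-ratios and causal effects are given in [8, 4], among others. Evans and Didelez [9] turned to generic identifiability under general marginal constraints, and Armen and Evans [2] went on to study the constraints that survive selection.

The only proof of the theorem that we know is the original one. It intersects the marginal model with the column span of the matrix $p(x \mid w)$. The tangent space of this intersection is computed using a separate proposition on generic rank and transversality [9, Proposition A.1]. The answer is then pulled back through the matrix, in two cases according to whether the matrix is injective or surjective. We need none of these steps. Nor do we have to consider singular points of the marginal model, or how its tangent space varies along the intersection.

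The counting technique is classical. Bounding the dimension of a set of indistinguishable pairs is familiar from Whitney's embedding theorem [12], and it is used in phase retrieval [3] and other inverse problems [1]. Our lower bound is the kind of parameter count that Evans and Didelez use for graphical models [9, Proposition 5.3]. Our contribution is to notice that counting pairs supplies the matching upper bound.

Throughout, $X$ and $W$ have $d_x$ and $d_w$ levels. As in [9], all distributions are strictly positive and $p(x \mid w)$ is known exactly. Section 2 gives the definitions, and Section 3 contains the whole proof. Section 4 specializes to independence models, and Section 5 comments on the scope of the argument.

## 2 Identifiability

Let $\Delta$, $\Delta_X$ and $\Delta_W$ be the open simplices of distributions for $(X,W)$, $X$ and $W$. We write a conditional distribution as a matrix $C$ with entries $c_{xw} = p(x \mid w)$. The set $\mathcal{K}$ of these matrices has dimension

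$$n = d_w(d_x-1).$$

A joint distribution is determined by its conditional $C \in \mathcal{K}$ and its $W$-margin $\alpha \in \Delta_W$. Its $X$-margin is then $C\alpha$.

For a model $\mathcal{M} \subseteq \Delta$, let $\phi : \mathcal{M} \to \mathcal{K}$ be the map that conditions on $W$. The distributions that cannot be told apart from $p \in \mathcal{M}$ form the *fibre*

$$F(p) = \{q \in \mathcal{M} : \phi(q) = \phi(p)\}.$$

**Definition 2.1** (following [9])**.** A property holds *generically* if it holds outside some algebraic subset $\mathcal{O} \subset \mathcal{M}$ with $\dim \mathcal{O} < \dim \mathcal{M}$. The model is *generically $k$-identifiable* if $|F(p)| \le k$ generically, and *generically identifiable* if this is so with $k=1$.

All our sets are *semialgebraic*, meaning that they are finite unions of sets described by finitely many polynomial equations and inequalities. This class is closed under products, Boolean operations, and images and preimages under rational maps. We set $\dim\emptyset = -\infty$, and use three textbook facts about semialgebraic sets and rational maps $f : S \to T$ between them.

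**(D1)** *Dimensions add.* For each $j$, the set $\{t : \dim f^{-1}(t) = j\}$ is semialgebraic. If $\dim f^{-1}(t) \le j$ for all $t \in T$, then $\dim S \le \dim T + j$. Equality holds if $\dim f^{-1}(t) = j$ for all $t \in T$. In every case $\dim f(S) \le \dim S$. See [11, Chapter 4, (1.5)–(1.6)].

**(D2)** *Small sets stay small.* The dimension of a finite union is the largest dimension of its members, and a set has the same dimension as its Zariski closure. See [6, Section 2.8].

**(D3)** *Dimension zero means finite.* A non-empty set has dimension zero exactly when it is finite, and the finite fibres of $f$ have bounded size. See [11, Chapter 3, (3.7), and Chapter 4, Section 1].

By (D2), it makes no difference whether we speak of the dimension of $F(p)$ or of the smallest variety containing it.

## 3 General Marginal Models

We begin with the one piece of linear algebra that we need.

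**Lemma 3.1.** *Let $\alpha, \beta \in \Delta_W$ be distinct, and let $u, v \in \Delta_X$. The matrices $C \in \mathcal{K}$ with $C\alpha = u$ and $C\beta = v$ form a set of dimension at most $n - 2(d_x-1)$.*

*Proof.* Distinct probability vectors are linearly independent, so the two equations confine each row of $C$ to an affine space of dimension $d_w - 2$. The columns sum to one, so the last row is determined by the others. The dimension is therefore at most $(d_x-1)(d_w-2) = n - 2(d_x-1)$. □

Given a marginal model $\mathcal{M}_X \subseteq \Delta_X$, let

$$\mathcal{M} = \{p \in \Delta : p(x) \in \mathcal{M}_X\}.$$

In the language of [9], this model has a cut between $X$ and $W \mid X$, and leaves $p(w \mid x)$ unrestricted.

**Theorem 3.2** (Evans and Didelez)**.** *Suppose that $\mathcal{M}_X$ is a variety of dimension $d_x - 1 - l$. Then, generically,*

$$\dim F(p) = \max(0,\ d_w - 1 - l).$$

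*Moreover, there is a $k \in \mathbb{N}$ for which $\mathcal{M}$ is generically $k$-identifiable if and only if $d_w \le l+1$.*

The proof applies unchanged to any non-empty semialgebraic set $\mathcal{M}_X$ of this dimension. It may be singular, reducible or subject to inequalities.

*Proof.* Put $r = d_w - 1 - l$. Since $p(x)$ and $p(w \mid x)$ are chosen separately,

$$\dim \mathcal{M} = (d_x - 1 - l) + d_x(d_w - 1) = n + r. \tag{1}$$

Now consider the set of indistinguishable pairs,

$$\mathcal{P} = \{(p,q) \in \mathcal{M} \times \mathcal{M} : \phi(p) = \phi(q),\ p \ne q\}.$$

Send each pair to its two $W$-margins $\alpha \neq \beta$ and its two $X$-margins $u, v \in \mathcal{M}_X$. Given these margins, the pair is determined by its common conditional $C$, which satisfies $C\alpha = u$ and $C\beta = v$. By Lemma 3.1 and (D1),

$$\dim \mathcal{P} \le 2(d_w - 1) + 2(d_x - 1 - l) + n - 2(d_x-1) = n + 2r. \tag{2}$$

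Partition $\mathcal{M}$ into the finitely many semialgebraic sets $S_j = \{p : \dim F(p) = j\}$, and suppose that $S_j$ has the full dimension $n + r$. We apply (D1) twice.

- The map $\phi : S_j \to \mathcal{K}$ has fibres of dimension at most $j$. So $n + r \le n + j$, which gives $j \ge r$.
- If $j > 0$, each $p \in S_j$ has a $j$-dimensional set of partners $F(p) \setminus \{p\}$. The pairs $(p,q) \in \mathcal{P}$ with $p \in S_j$ then form a set of dimension $n + r + j$, and (2) gives $j \le r$.

Hence $j = \max(0,r)$. All the other sets $S_j$ have lower dimension, and by (D2) so does the Zariski closure $\mathcal{O}$ of their union in $\mathcal{M}$. This proves the formula.

If $r \le 0$, then by (D3) the fibres at points outside $\mathcal{O}$ have size at most some fixed $k$. If $r > 0$, these fibres are infinite, and $\mathcal{M} \setminus \mathcal{O}$ has full dimension, so no $k$ will do. □

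Inequality (2) also tells us when we may take $k = 1$.

**Corollary 3.3.** *If $d_w \le l$, then $\mathcal{M}$ is generically identifiable. The distributions with $F(p) \ne \{p\}$ form a set of codimension at least $l + 1 - d_w$ in $\mathcal{M}$.*

*Proof.* This set is the image of $\mathcal{P}$ under $(p,q) \mapsto p$. So it and its Zariski closure have dimension at most $n + 2r = \dim \mathcal{M} - (l+1-d_w)$. □

In the boundary case $d_w = l+1$, uniqueness can fail on a set of full dimension, as observed for binary marginal independence in [9, Section 4.1].

**Example 3.4.** In Example 1.1 we have $d_w = 2$ and $l = 1$. The roots $\frac18$ and $\frac78$ are simple, so there are still two roots in $(0,1)$ after any small perturbation of $C$. The image under $\phi$ of $\{p : |F(p)| = 2\}$ therefore contains a non-empty open subset of $\mathcal{K}$. Hence $\{p : |F(p)| = 2\}$ has dimension $n = \dim \mathcal{M}$, and the model is not generically identifiable.

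## 4 Independences

The principal applications in [9] concern independence constraints. Here the marginal model is for three variables $X, Y, Z$, with $d_x, d_y, d_z$ levels. Taking $d_z = 1$ gives marginal independence.

**Corollary 4.1.** *The model for $(X,Y,Z,W)$ defined by $X \perp\!\!\!\perp Y \mid Z$ is generically $k$-identifiable from $p(x,y,z \mid w)$, for some $k$, exactly when*

$$d_w - 1 \le (d_x-1)(d_y-1)d_z.$$

*If the inequality is strict, we may take $k=1$.*

The first statement is the criterion of [9, Lemmas 4.1 and 4.2]. The second extends to arbitrary $d_w$ the uniqueness discussed there for binary $W$. The short calculation is given in Appendix A.

## 5 Discussion

The theorem follows from comparing three numbers. The space of conditionals has dimension $n$, the model has dimension $n+r$, and the indistinguishable pairs have dimension at most $n+2r$. The first difference bounds the dimension of a generic fibre from below, and the second bounds it from above. The count does not produce equations for the exceptional set $\mathcal{O}$, so a particular distribution of interest must still be checked separately.

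The assumption that $p(w \mid x)$ is unrestricted is needed only for (1). The bound (2) passes to every semialgebraic sub-model of $\mathcal{M}$, since a sub-model has fewer pairs. The proof of Corollary 3.3 therefore shows that any such sub-model of codimension at most $l - d_w$ is also generically identifiable, whatever form its additional constraints take.

## A Proofs

*Proof of Corollary 4.1.* The marginal model is the variety defined by $p(z)p(x,y,z) = p(x,z)p(y,z)$. It is freely parameterized by $p(z)$, $p(x \mid z)$ and $p(y \mid z)$, so its codimension is

$$l = (d_xd_yd_z - 1) - (d_z - 1) - d_z(d_x-1) - d_z(d_y-1) = (d_x-1)(d_y-1)d_z.$$

Now apply Theorem 3.2 and Corollary 3.3, with $(X,Y,Z)$ in place of $X$. □

In both corollaries, one spare constraint turns finitely many solutions into a single one. The same phenomenon is known for generic linear measurements of a variety [7, Theorem 1.1], [10, Theorem 1.1], although we do not use those results.
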